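\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\BReg}{\mathfrak{BR}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Near-Optimal Minimax Regret for Easy Partial Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every non-degenerate locally observable partial monitoring game with $k$ actions and
at most $m$ signals per action has minimax regret $O(m\sqrt{kn}\log^{3/2}k)$ over $n$ rounds.
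The best previous bound free of game-dependent constants, due to Lattimore and Szepesv\'ari, has
order $mk^{3/2}\sqrt{n\log k}$. We also construct games with minimax regret $\Omega(m\sqrt{kn})$,
so the worst case over this class is determined up to a factor of order $\log^{3/2}k$.
The upper bound comes from a counting argument for the information ratio: when small errors in the
comparisons between neighbouring actions add up to a large regret, many actions must be nearly
optimal. It is attained by exploration by optimisation.
\end{abstract}

\section{Introduction}

In partial monitoring a learner has to keep its loss small while seeing only indirect evidence of
that loss. A finite game consists of a loss function $\cL:[k]\times[d]\to[0,1]$ and a signal
function $\Phi:[k]\times[d]\to\Sigma$, where $[k]=\{1,\dots,k\}$ is the set of actions, $[d]$ is
the set of outcomes and $\Sigma$ is a finite alphabet. These functions and the horizon $n$ are
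known. An adversary fixes a hidden sequence $x\in[d]^n$. In round $t$ the learner picks
$A_t\in[k]$, pays $\cL(A_t,x_t)$ and is told $\Phi(A_t,x_t)$. The regret of a randomised policy
$\pi$ and the minimax regret are
\[
\Reg_n(\pi,x)=\max_{a\in[k]}\E\left[\sum_{t=1}^n\big(\cL(A_t,x_t)-\cL(a,x_t)\big)\right],
\qquad
\Reg_n^*=\inf_\pi\max_{x\in[d]^n}\Reg_n(\pi,x)\,.
\]
Let $m\le d$ be the largest number of distinct signals that one action can produce.

Our subject is the class of non-degenerate locally observable, or `easy', games, which is defined in
Section~\ref{sec:games}. The main theorem of \citet{LS19b} states that these games satisfy
$\Reg_n^*\le k^{3/2}(d+1)\sqrt{8n\log k}$. The class contains the $k$-armed bandit with binary
losses, whose minimax regret has order $\sqrt{kn}$. A general easy game looks much harder than a
bandit, because the learner may be able to compare two actions only through a long chain of
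intermediate ones. We prove that these chains cost at most logarithmic factors in the worst case
(Table~\ref{tab:bounds}).

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
\textbf{Source} & \textbf{Type} & \textbf{Order}\\
\midrule
\citet{LS19b} & upper bound & $d\,k^{3/2}\sqrt{n\log k}$\\
\citet{LS20} & upper bound & $m\,k^{3/2}\sqrt{n\log k}$\\
Theorem~\ref{thm:main} & upper bound & $m\sqrt{kn}\,\log^{3/2}k$\\
Theorem~\ref{thm:lower} & lower bound & $m\sqrt{kn}$\\
\bottomrule
\end{tabular}
\caption{Worst-case minimax regret of non-degenerate locally observable games.}
\label{tab:bounds}
\end{table}

\paragraph{Bayesian viewpoint}
Like \citet{LS19b}, we work with an arbitrary prior $\nu$ on $[d]^n$ and the Bayesian regret
$\BReg_n(\pi,\nu)=\sum_x\nu(\{x\})\Reg_n(\pi,x)$. Their results reduce the problem to a single
round. What has to be bounded is the information ratio, which is the square of the expected regret
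in that round divided by the information gained about the optimal action.

\paragraph{Contributions}
We lower the bound on the information ratio of easy games from $O(m^2k^3)$ to $O(m^2k\log^2k)$.
The starting point is that the error made in comparing two neighbouring actions scales with the
distance between their loss vectors. We then prove a geometric inequality that limits how far such
errors can accumulate (Theorem~\ref{thm:geo}). Its proof uses Markov chains on the neighbourhood
graph to count nearly optimal actions. We complement the resulting regret bound with a lower bound,
which shows that the exponents of $m$, $k$ and $n$ are simultaneously optimal.

\section{Related work}

The study of regret under partial monitoring began with \citet{Rus99}. The growth of $\Reg_n^*$
with $n$ is known for every finite game through the work of \citet{CLS06}, \citet{FR12},
\citet{ABPS13}, \citet{BFPRS14} and \citet{LS19a,LS19b}. The last of these papers gave the first
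bound for non-degenerate easy games that involves only the size of the game. \citet{LS20} record it
in the sharper form $mk^{3/2}\sqrt{2n\log k}$ and achieve the same order with an efficient
algorithm, exploration by optimisation. To our knowledge this is the best general bound available
for the class. A rate of order $m\sqrt{kn\log k}$ for large $n$ was known for the smaller class of
point-locally observable games introduced by \citet{Bar13}, in which any two actions that can be
optimal together can be compared directly \citep{LS19a}. As for lower bounds, bandits force a factor
$\sqrt k$ \citep{ACFS02}, and \citet{LS19a} showed that a factor $m$ cannot be avoided.

The information ratio is due to \citet{RV16}. \citet{LG21} showed how bounds on it carry over to
exploration by optimisation, and \citet{FRSS22} related it to the decision-estimation coefficient.
These results leave the task of bounding the ratio for a given class of games. For linear partial
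monitoring, \citet{KLK23} and \citet{DEC25} give bounds in terms of game-dependent alignment
constants. \citet{BQJZ26} apply inverse gap weighting, an idea going back to \citet{AL99}, to
stochastic contextual easy games, with bounds that involve the error of an estimation oracle.

Several of our tools are borrowed. Randomising between two actions is a feature of
information-directed sampling \citep{RV14}, and our exploration probability is an inverse gap.
Stationary distributions on the neighbourhood graph were used by \citet{FR12} to choose actions,
whereas here they occur only in the analysis. The last step of Lemma~\ref{lem:flow} is the theorem
of \citet{Fos49} on sums of effective resistances, in the projection form used by \citet{SS11}.
Lemma~\ref{lem:two} is a Lyapunov drift argument, and the merging procedure that follows it is a
form of chaining.

\section{Notation and conventions}

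We assume that $k\ge2$. Logarithms are natural, $e_1,e_2,\dots$ are the standard basis vectors and
$\Delta^{d-1}$ is the set of probability vectors in $\R^d$. The dimension of a polytope is that of
its affine hull. For $f:[k]\to\R$ we write
\[
\min f=\min_{b\in[k]}f(b)\qquad\text{and}\qquad f^\circ=f-\min f\,.
\]
Inequalities between functions are pointwise. Relative entropy is denoted by $\KL$ and mutual
information by $I$. We use Pinsker's inequality in the following form: if $\phi$ takes values in an
interval of length $L$, then
\begin{equation}\label{eq:pinsker}
\left|\int\phi\,d\mu-\int\phi\,d\mu'\right|\le L\sqrt{\KL(\mu\,\|\,\mu')/2}\,.
\end{equation}

\paragraph{Priors and policies}
In the Bayesian setting $X=(X_1,\dots,X_n)$ has law $\nu$, and $A^*$ is the smallest action that
minimises $\sum_t\cL(a,X_t)$. The symbols $\bbP_t$, $\E_t$ and $I_t$ refer to the conditional law
given the actions and signals of the first $t-1$ rounds. Under $\bbP_t$ the action $A_t$ has law
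$P_t\in\Delta^{k-1}$ and is independent of $X$. Consequently,
\begin{equation}\label{eq:info}
I_t\big(A^*;\Phi(A_t,X_t),A_t\big)=\sum_{b=1}^kP_{tb}\,I_t\big(A^*;\Phi(b,X_t)\big)\,.
\end{equation}

\section{The regret information tradeoff}

We rely on two known results, stated here for finite games.

\begin{theorem}[{\citealp[Theorem 1]{LS19b}}]\label{thm:swap}
$\Reg_n^*=\sup_\nu\min_\pi\BReg_n(\pi,\nu)$, where $\nu$ ranges over all priors on $[d]^n$.
\end{theorem}

\begin{theorem}[{\citealp{RV16}; \citealp[Theorem 2]{LS19b}}]\label{thm:ratio}
Let a prior $\nu$, a policy $\pi$ and $\beta\ge0$ be such that, almost surely and in every round,
\[
\E_t\big[\cL(A_t,X_t)-\cL(A^*,X_t)\big]\le\sqrt{\beta\,I_t\big(A^*;\Phi(A_t,X_t),A_t\big)}\,.
\]
Then $\BReg_n(\pi,\nu)\le\sqrt{n\beta\log k}$.
\end{theorem}

\section{Finite partial monitoring games}\label{sec:games}

The loss vector of action $a$ is $\ell_a=(\cL(a,x))_{x\in[d]}$, and its cell is the polytope
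\[
C_a=\{u\in\Delta^{d-1}:\ip{\ell_a,u}\le\ip{\ell_b,u}\text{ for all }b\in[k]\}\,.
\]
A game is \emph{non-degenerate} if its loss vectors are distinct and every cell has dimension $d-1$.
Two actions $b$ and $c$ of such a game are \emph{neighbours}, written $b\sim c$, if $C_b\cap C_c$
has dimension $d-2$. The game is \emph{locally observable} if, whenever $b\sim c$, there are
$\phi,\psi:\Sigma\to\R$ with
\begin{equation}\label{eq:local}
\cL(b,x)-\cL(c,x)=\phi(\Phi(b,x))-\psi(\Phi(c,x))\qquad\text{for all }x\in[d]\,.
\end{equation}
We measure the distance between two actions by $D_{bc}=\|\ell_b-\ell_c\|_\infty\le1$.

\paragraph{Summary of new results}
Throughout the paper,
\[
\kappa=\min\big\{k,\ 2400\sqrt k\log k\big\}\,.
\]

\begin{theorem}\label{thm:main}
Every non-degenerate locally observable game satisfies, for all $n\ge1$,
\[
\Reg_n^*\le m\kappa\sqrt{32\,n\log k}\le14000\,m\sqrt{kn}\,\log^{3/2}k\,.
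\]
\end{theorem}

The substance of the theorem is the second term in the definition of $\kappa$. The first term has a
short proof and serves to cover moderate values of $k$. With it, the bound is smaller than
$mk^{3/2}\sqrt{2n\log k}$ for every $k>16$. The next theorem, proved in Appendix~\ref{app:lower},
shows that only the logarithm and the constant can be improved.

\begin{theorem}\label{thm:lower}
For all $k,m\ge2$ there is a non-degenerate locally observable game with $k$ actions and $m$ signals
such that $\Reg_n^*\ge m\sqrt{kn}/72$ for all $n\ge km^2$.
\end{theorem}

The argument of \citet{LG21} turns our bound on the information ratio into a guarantee for an
algorithm that needs no prior.

\begin{corollary}\label{cor:exo}
In every non-degenerate locally observable game, exploration by optimisation, as specified in
Appendix~\ref{app:exo}, has regret at most $m\kappa\sqrt{32\,n\log k}+1$ for all $x\in[d]^n$.
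\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Fix a non-degenerate locally observable game. We first describe the sampling rule. Let $\mu$ be the
law of a random pair $(A,Y)\in[k]\times[d]$, which stands for the optimal action and the current
outcome. Put $p_a=\mu(A=a)$. Let $u$ be the law of $Y$ and, when $p_a>0$, let $u_a$ be its law given
$A=a$. Sums over $a$ run over the support of $p$. Define
\begin{align*}
r_a(b)&=\ip{\ell_b,u_a}-\min_c\ip{\ell_c,u_a}\,, & \omega&=\sum_ap_ar_a\,,\\
\Delta_b&=\E[\cL(b,Y)-\cL(A,Y)]\,, & I_b&=I(A;\Phi(b,Y))\,.
\end{align*}
Since $\Delta_b=\sum_ap_a\ip{\ell_b-\ell_a,u_a}$, we have $\Delta_b\le\omega(b)$. Let $G$ be a
minimiser of $\omega$, which is a greedy action, and let $\rho=\omega(G)\ge0$. If $\rho=0$, set
$P(\mu)=e_G$. Otherwise let $H$ maximise $I_b/\omega(b)$ over $b\in[k]$ and set
\[
P(\mu)=\left(1-\frac{\rho}{\omega(H)}\right)e_G+\frac{\rho}{\omega(H)}\,e_H\,.
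\]

\begin{center}
\fbox{\parbox{0.88\textwidth}{\textbf{Algorithm 1.} The input is the game and a prior $\nu$.
In each round $t$, compute the law $\mu_t$ of $(A^*,X_t)$ under $\bbP_t$ and draw $A_t$ from
$P_t=P(\mu_t)$.}}
\end{center}

The analysis has two ingredients. The first is the only place where the signal function is used. It
is a rescaled form of a lemma of \citet{LS19a} and is proved in Appendix~\ref{app:structure}.

\begin{lemma}\label{lem:est}
The functions $\phi$ and $\psi$ in \eqref{eq:local} can be chosen with values in $[0,2mD_{bc}]$.
\end{lemma}

The second concerns only the losses and is proved in Section~\ref{sec:geo}. Call $f:[k]\to\R$ a
\emph{profile} if $f(b)=\ip{\ell_b,v}+\alpha$ for some $v\in[0,\infty)^d$ and $\alpha\in\R$.
Profiles form a convex cone that contains the constants.

\begin{theorem}\label{thm:geo}
In a non-degenerate game, let $(r_a)$ be a family of at most $k$ profiles with $\min r_a=0$, and let
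$(p_a)$ be positive weights that sum to one. Put $\omega=\sum_ap_ar_a$ and $z_a=r_a-\omega$. Suppose
that $\eps\ge0$ satisfies
\begin{equation}\label{eq:var}
\sum_ap_a\big(z_a(b)-z_a(c)\big)^2\le\eps^2D_{bc}^2\max\{\omega(b),\omega(c)\}
\qquad\text{whenever }b\sim c\,.
\end{equation}
Then $\min\omega\le\kappa^2\eps^2$.
\end{theorem}

\begin{lemma}\label{lem:ratio}
For every $\mu$, the distribution $P=P(\mu)$ satisfies
$\sum_bP_b\Delta_b\le\sqrt{32m^2\kappa^2\sum_bP_bI_b}$.
\end{lemma}

\begin{proof}
If $\rho=0$, the left-hand side is at most zero. So assume $\rho>0$ and put $\theta=I_H/\omega(H)$,
so that $I_b\le\theta\omega(b)$ for all $b$. Let $K_{ab}$ be the relative entropy of the law of
$\Phi(b,\cdot)$ under $u_a$ with respect to its law under $u$. Then $I_b=\sum_ap_aK_{ab}$. For
$b\sim c$, Lemma~\ref{lem:est} and \eqref{eq:pinsker} give
\[
|z_a(b)-z_a(c)|=|\ip{\ell_b-\ell_c,u_a-u}|\le mD_{bc}\left(\sqrt{2K_{ab}}+\sqrt{2K_{ac}}\right).
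\]
Squaring and averaging over $a$,
\[
\sum_ap_a\big(z_a(b)-z_a(c)\big)^2\le4m^2D_{bc}^2(I_b+I_c)
\le8m^2\theta D_{bc}^2\max\{\omega(b),\omega(c)\}\,.
\]
Theorem~\ref{thm:geo} now shows that $\rho\le8m^2\kappa^2\theta$. The definition of $P$ gives
$\sum_bP_b\omega(b)\le2\rho$ and $\sum_bP_bI_b\ge\rho\theta$. Hence
\[
\sum_bP_b\Delta_b\le2\rho\le\sqrt{32m^2\kappa^2\rho\theta}\le\sqrt{32m^2\kappa^2\sum_bP_bI_b}\,.
\qedhere
\]
\end{proof}

By Lemma~\ref{lem:ratio} and \eqref{eq:info}, Algorithm~1 meets the condition of
Theorem~\ref{thm:ratio} with $\beta=32m^2\kappa^2$ for every prior. Theorem~\ref{thm:main} follows
from Theorem~\ref{thm:swap} and the inequality $2400\sqrt{32}\le14000$.

\section{Proof of Theorem~\ref{thm:geo}}\label{sec:geo}

For profiles $f,g$ and $\delta\ge0$ define
\[
J(f,g)=\min(f^\circ+g^\circ)=\min(f+g)-\min f-\min g\,,\qquad
N(f,\delta)=|\{b:f^\circ(b)\le\delta\}|\,.
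\]
Thus $J(f,g)$ is the cost of serving both profiles with one action, and $N(f,\delta)$ counts the
actions that are $\delta$-optimal for $f$. Note that
\begin{equation}\label{eq:sum}
(f+g)^\circ=f^\circ+g^\circ-J(f,g)\ge f^\circ-J(f,g)\,.
\end{equation}
Given $h:[k]\to[0,\infty)$, call a function $z:[k]\to\R$ \emph{$h$-flat} if
\[
(z(b)-z(c))^2\le D_{bc}^2\max\{h(b),h(c)\}\qquad\text{whenever }b\sim c\,.
\]
This property is preserved when $h$ is increased. We will show that if $f-g$ is flat and yet
$J(f,g)$ is large, then $f$ has many nearly optimal actions. The theorem will follow by applying
this to many profiles whose sets of nearly optimal actions are disjoint.

\paragraph{Circulations}
The next lemma says that a move from $b$ to any other action can be imitated, for all profiles at
once, by moves to neighbours of $b$. It is proved in Appendix~\ref{app:structure}.

\begin{lemma}\label{lem:drift}
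For all $a,b\in[k]$ there are numbers $\lambda_c\ge0$, indexed by the neighbours of $b$, such that
every profile $f$ satisfies $\sum_{c\sim b}\lambda_c(f(c)-f(b))\le f(a)-f(b)$.
\end{lemma}

We have no bound on the numbers $\lambda_c$. However, when they are used as the rates of a Markov
chain, the stationary flow obeys a bound that does not depend on the game.

\begin{lemma}\label{lem:flow}
Let $F_1,\dots,F_k$ be profiles. There are weights $w_{bc}\ge0$, which vanish unless $b\sim c$, such
that:
\begin{enumerate}
\item[(a)] $\sum_{b,c}w_{bc}(V(c)-V(b))=0$ for every $V:[k]\to\R$;
\item[(b)] $\sum_{b,c}w_{bc}(F_b(c)-F_b(b))\le-\min_bF_b^\circ(b)$;
\item[(c)] $\sum_{b,c\in U}w_{bc}D_{bc}\le2|U|$ for every $U\subseteq[k]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $b$, apply Lemma~\ref{lem:drift} with $a$ a minimiser of $F_b$, and call the resulting
numbers $\lambda_{bc}$. Set $\lambda_{bc}=0$ when $c$ is not a neighbour of $b$. Let $q$ be a
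stationary distribution of the continuous-time Markov chain on $[k]$ with these rates, and put
$w_{bc}=q_b\lambda_{bc}$. Part (a) expresses stationarity. Part (b) holds because
$\sum_c\lambda_{bc}(F_b(c)-F_b(b))\le-F_b^\circ(b)$ for each $b$.

For (c), fix a pair $e=(b_0,c_0)$ of distinct actions in $U$. Choose an outcome $x$ with
$|\cL(b_0,x)-\cL(c_0,x)|=D_e>0$ and put $f=\cL(\cdot,x)$. This is a profile with values in $[0,1]$,
so Lemma~\ref{lem:drift} gives
\begin{equation}\label{eq:slow}
\sum_c\lambda_{bc}(f(c)-f(b))\le1\qquad\text{for all }b\,.
\end{equation}
Let $[y_0,y_1]$ be the interval with endpoints $f(b_0)$ and $f(c_0)$, let $\chi(y)$ be the point of
this interval nearest to $y$, and let $\Psi(y)=\int_0^y(y_1-\chi(v))\,dv$. Since $0\le\chi'\le1$
almost everywhere, for all real $y,y'$,
\[
\int_y^{y'}(\chi(v)-\chi(y))\,dv\ge\int_y^{y'}(\chi(v)-\chi(y))\chi'(v)\,dv
=\tfrac12(\chi(y')-\chi(y))^2\,.
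\]
Equivalently, $\Psi(y')-\Psi(y)\le\Psi'(y)(y'-y)-\frac12(\chi(y')-\chi(y))^2$. Apply (a) to
$V=\Psi\circ f$, and use \eqref{eq:slow} together with $0\le\Psi'\le D_e$. With $h_e=\chi\circ f$
this yields
\begin{equation}\label{eq:energy}
\sum_{b,c}w_{bc}(h_e(c)-h_e(b))^2
\le2\sum_bq_b\Psi'(f(b))\sum_c\lambda_{bc}(f(c)-f(b))\le2D_e\,.
\end{equation}
Let $\Pi$ be the orthogonal projection of $\R^{U\times U}$ onto the subspace of vectors
$(\sqrt{w_{bc}}\,(h(c)-h(b)))_{b,c\in U}$ with $h:U\to\R$. This subspace has dimension at most
$|U|$, and by Cauchy--Schwarz each of its elements $y$ satisfies $y_e^2\le\Pi_{ee}\|y\|_2^2$.
Taking $h$ to be the restriction of $h_e$ to $U$ and using \eqref{eq:energy}, we get
$w_eD_e^2\le2D_e\Pi_{ee}$. Divide by $D_e$ and sum over $e$ to obtain
$\sum_ew_eD_e\le2\operatorname{tr}\Pi\le2|U|$.
\end{proof}

\paragraph{Two profiles}
The following lemma is the central step. The chain used in its proof moves towards the minimiser of
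$f$ on one side of a level set of $f-g$, and towards the minimiser of $g$ on the other side. It
therefore crosses the level set often. By Lemma~\ref{lem:flow}(c), this is possible only if many
actions lie close to the level set.

\begin{lemma}\label{lem:two}
Let $f,g$ be nonnegative profiles, and let $\tau\ge0$ be such that $f-g$ is $\tau(f+g)$-flat. If
$0\le\delta\le J(f,g)$, then
\[
\delta^2\le128\,\tau\,\min(f+g)\,N(f,8\delta)\,.
\]
\end{lemma}

\begin{proof}
We may assume that $\delta>0$.

\emph{Step 1: reduction to $\delta=J(f,g)$.}
Let $g_\theta=(1-\theta)f+\theta g$. Since $J(f,g_0)=0$, by continuity there is $\theta\in(0,1]$
with $J(f,g_\theta)=\delta$. From $\theta\le2-\theta\le1/\theta$ we get
\[
\theta(f+g)\le f+g_\theta\le(f+g)/\theta\,.
\]
By the first inequality, $f-g_\theta=\theta(f-g)$ is $\theta\tau(f+g_\theta)$-flat. By the second,
$\theta\tau\min(f+g_\theta)\le\tau\min(f+g)$. So we may replace $(g,\tau)$ by
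$(g_\theta,\theta\tau)$ and assume that $\delta=J(f,g)$.

\emph{Step 2: normalisation.}
Define
\[
S=\frac{f^\circ+g^\circ}{\delta}\,,\qquad T=\frac{f^\circ-g^\circ}{\delta}\,,\qquad
\xi=\frac{\sqrt{\tau\min(f+g)}}{\delta}\,,\qquad U=\{b:S(b)\le8\}\,.
\]
Then $S$ is a profile with minimum one, and $S+T$ and $S-T$ are profiles with minimum zero. In
particular $|T|\le S$. Since $S\ge1$ and $f,g\ge0$,
\[
f+g=\delta S+\min f+\min g\le S\min(f+g)\,,
\]
so $T$ is $\xi^2S$-flat. Moreover, $1\le|U|\le N(f,8\delta)$. It is therefore enough to prove that
$1\le128\xi^2|U|$, and in doing so we may assume that $\xi\le1/8$.

\emph{Step 3: a Lyapunov function.}
Fix $s\in[-1/2,1/2]$ and consider the three profiles
\[
F^+=S+(T-s)\,,\qquad F^-=S-(T-s)\,,\qquad F^0=(S+7)/2\,.
\]
Let $V=\min\{F^0,\max\{F^+,F^-\}\}$ pointwise. For each action $b$ put
\[
F_b=\begin{cases}
F^0&\text{if }V(b)=F^0(b)\,,\\
F^+&\text{if }V(b)<F^0(b)\text{ and }T(b)\ge s\,,\\
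F^-&\text{if }V(b)<F^0(b)\text{ and }T(b)<s\,,
\end{cases}
\]
so that $F_b(b)=V(b)$. We claim that
\begin{equation}\label{eq:gain}
F_b^\circ(b)\ge1/2\qquad\text{for all }b\,.
\end{equation}
In the first case $(S(b)+7)/2\le S(b)+|T(b)-s|\le2S(b)+1/2$. Hence $S(b)\ge2$ and
$F_b^\circ(b)=(S(b)-1)/2\ge1/2$. In the second case $F_b^\circ(b)=S(b)+T(b)\ge1+s$, and in the third
$F_b^\circ(b)=S(b)-T(b)\ge1-s$. This proves \eqref{eq:gain}.

\emph{Step 4: the error along an edge.}
For $b\sim c$ let $E_{bc}=V(c)-F_b(c)$, and let $U_s=\{a\in U:|T(a)-s|\le\sqrt8\,\xi\}$. We claim
that
\begin{equation}\label{eq:excess}
E_{bc}>0\quad\Longrightarrow\quad b,c\in U_s\ \text{ and }\ E_{bc}\le2\sqrt8\,\xi D_{bc}\,.
\end{equation}
Suppose that $E_{bc}>0$. Since $V\le F^0$, the action $b$ is not in the first case above. Hence
$S(b)\le V(b)<F^0(b)$, which gives $S(b)<7$. Assume that $b$ is in the second case; the third is the
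same with $(T,s)$ replaced by $(-T,-s)$. From $F^+(c)<V(c)$ we get both $F^+(c)<F^-(c)$ and
$F^+(c)<F^0(c)$. The first of these shows that $T(c)<s\le T(b)$ and
\[
E_{bc}\le F^-(c)-F^+(c)=2(s-T(c))\le2(T(b)-T(c))\,.
\]
The second, combined with the flatness of $T$, shows that
\[
\frac{S(c)-7}{2}<s-T(c)\le T(b)-T(c)\le\xi D_{bc}\sqrt{\max\{S(b),S(c)\}}\,.
\]
If $S(c)>8$, this would imply $S(c)/16<\sqrt{S(c)}/8$, which is false. So $b,c\in U$ and
$T(b)-T(c)\le\sqrt8\,\xi D_{bc}$. As $s$ lies between $T(c)$ and $T(b)$, \eqref{eq:excess} follows.

\emph{Step 5: counting.}
Let $w$ be given by Lemma~\ref{lem:flow} for $F_1,\dots,F_k$. The three parts of that lemma, with
\eqref{eq:gain} and \eqref{eq:excess}, give
\[
0=\sum_{b,c}w_{bc}(V(c)-V(b))
=\sum_{b,c}w_{bc}(F_b(c)-F_b(b))+\sum_{b,c}w_{bc}E_{bc}
\le-\frac12+4\sqrt8\,\xi\,|U_s|\,.
\]
This holds for every $s\in[-1/2,1/2]$. Each action in $U$ belongs to $U_s$ for a set of $s$ of
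length at most $2\sqrt8\,\xi$. Integrating over $s$ therefore gives $1/2\le64\xi^2|U|$.
\end{proof}

\paragraph{Many profiles}
From here on we assume the hypotheses of Theorem~\ref{thm:geo}. Let $G$ minimise $\omega$ and put
$\rho=\omega(G)$. For a set $\cA$ of indices define
\[
p_\cA=\sum_{a\in\cA}p_a\,,\qquad r_\cA=\sum_{a\in\cA}p_ar_a\,,\qquad
z_\cA=\sum_{a\in\cA}p_az_a=r_\cA-p_\cA\omega\,,\qquad v_\cA=r_\cA(G)+2p_\cA\rho\,.
\]
By \eqref{eq:var} and Cauchy--Schwarz, for disjoint and possibly empty sets $\cA$ and $\cB$,
\begin{equation}\label{eq:flat}
z_\cA-z_\cB\quad\text{is}\quad\eps^2(p_\cA+p_\cB)\,\omega\text{-flat}\,.
\end{equation}
The difference $r_\cA-r_\cB$ also contains a multiple of $\omega$, which need not be flat. We will
cancel it by adding multiples of $\omega$ to both profiles. The next lemma controls the effect of
doing so.

\begin{lemma}\label{lem:pad}
Let $\cA$ be nonempty, $M\ge0$ and $0<\delta\le J(r_\cA,M\omega)$. Then
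\[
\delta\le3\eps\sqrt{128\,\big(r_\cA(G)+(2M+p_\cA)\rho\big)\,N(r_\cA,8\delta)}\,.
\]
\end{lemma}

\begin{proof}
For $j\ge0$ let
\[
f_j=r_\cA+(2^j-1)p_\cA\omega\,,\qquad g_j=2^jp_\cA\omega\,,\qquad
\varphi_j=J\big(r_\cA,(2^j-1)p_\cA\omega\big)\,.
\]
Then $f_j+g_j=f_{j+1}$, $\varphi_0=0$ and $J(f_j,g_j)=\varphi_{j+1}-\varphi_j$. The function
$\alpha\mapsto J(r_\cA,\alpha\omega)=\min(r_\cA^\circ+\alpha\omega^\circ)$ is nondecreasing on
$[0,\infty)$. So there is a least $i\ge0$ with $\varphi_{i+1}\ge\delta$, and $\varphi_i<\delta$
implies $(2^i-1)p_\cA<M$. For $0\le j\le i$ put $\delta_j=\min\{\varphi_{j+1},\delta\}-\varphi_j$.
These numbers sum to $\delta$ and satisfy $0\le\delta_j\le J(f_j,g_j)$.

Fix $j\le i$. Since $f_j-g_j=z_\cA$ and $f_j+g_j\ge(2^{j+1}-1)p_\cA\omega$, \eqref{eq:flat} shows
that Lemma~\ref{lem:two} applies to $f_j,g_j,\delta_j$ with $\tau=\eps^2/(2^{j+1}-1)$. Evaluating at
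$G$ gives $\min(f_j+g_j)\le r_\cA(G)+(2M+p_\cA)\rho$. By \eqref{eq:sum},
\[
N(f_j,8\delta_j)\le N(r_\cA,8\delta_j+\varphi_j)\le N(r_\cA,8\delta)\,.
\]
The claim follows by summing the resulting bounds on $\delta_j$, because
\[
\sum_{j\ge0}(2^{j+1}-1)^{-1/2}\le1+\sqrt{2/3}\sum_{j\ge1}2^{-j/2}<3\,.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pair}
Let $\cA,\cB$ be disjoint and nonempty, and let $0<\gamma\le J(r_\cA,r_\cB)$. Writing
$N_\cA=N(r_\cA,9\gamma/20)$, and likewise for $\cB$, we have
\[
\gamma\le680\,\eps\sqrt{(v_\cA+v_\cB)(N_\cA+N_\cB)}\,.
\]
\end{lemma}

\begin{proof}
Let $\delta=\gamma/20$ and note that $60\sqrt{128}\le680$. If $J(r_\cA,p_\cB\omega)\ge\delta$, the
claim follows from Lemma~\ref{lem:pad} with $M=p_\cB$. The case $J(r_\cB,p_\cA\omega)\ge\delta$ is
symmetric. In the remaining case let $f=r_\cA+p_\cB\omega$ and $g=r_\cB+p_\cA\omega$. By
\eqref{eq:sum}, $f^\circ\ge r_\cA^\circ-\delta$ and $g^\circ\ge r_\cB^\circ-\delta$. Hence
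$J(f,g)\ge\gamma-2\delta\ge\delta$ and $N(f,8\delta)\le N_\cA$. By \eqref{eq:flat},
$f-g=z_\cA-z_\cB$ is $\eps^2(f+g)$-flat. Finally, $\min(f+g)\le f(G)+g(G)\le v_\cA+v_\cB$.
Lemma~\ref{lem:two} gives $\delta^2\le128\eps^2(v_\cA+v_\cB)N_\cA$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
Consider a partition of the indices into $i\ge2$ nonempty blocks $\cA_1,\dots,\cA_i$, and let
$\gamma$ be the smallest value of $J(r_\cA,r_\cB)$ over pairs of distinct blocks. We show that
\begin{equation}\label{eq:merge}
\gamma\le2400\,\eps\sqrt{k\rho}\,/\,i\,.
\end{equation}
Assume that $\gamma>0$. Distinct blocks satisfy $r_\cA^\circ+r_\cB^\circ\ge\gamma$, so the sets
$\{b:r_{\cA_j}^\circ(b)\le9\gamma/20\}$ are pairwise disjoint. Thus $\sum_jN_{\cA_j}\le k$. Also
$\sum_jv_{\cA_j}=3\rho$. Apply Lemma~\ref{lem:pair} to the $i$ pairs $(\cA_j,\cA_{j+1})$, where
$\cA_{i+1}=\cA_1$. Summing and using Cauchy--Schwarz gives
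$i\gamma\le680\,\eps\sqrt{6\rho\cdot2k}$, which implies \eqref{eq:merge}.

Now start from the partition into singletons, and repeatedly merge two blocks for which
$J(r_\cA,r_\cB)$ is smallest until one block remains. The sum of $\min r_\cA$ over the blocks is
zero at the start and $\rho$ at the end. Merging $\cA$ and $\cB$ increases it by exactly
$J(r_\cA,r_\cB)$. By \eqref{eq:merge},
\[
\rho\le2400\,\eps\sqrt{k\rho}\,\sum_{i=2}^k\frac1i\le2400\,\eps\sqrt{k\rho}\,\log k\,,
\]
and so $\rho\le(2400\sqrt k\log k)^2\eps^2$.

It remains to show that $\rho\le k^2\eps^2$. Lemma~\ref{lem:tree} in Appendix~\ref{app:structure}
provides a spanning tree of the neighbourhood graph with root $G$ whose parent map $\cP$ satisfies
$\omega(\cP(b))\le\omega(b)$. Let $b_a$ minimise $r_a$ and put $W=\sum_ap_a\omega(b_a)\ge\rho$. Let
$\cA(b)$ be the set of indices $a$ for which the path from $b_a$ to $G$ contains $b$. Then
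$p_{\cA(b)}\omega(b)\le W$. Telescoping along the paths and using \eqref{eq:flat},
\[
W=\sum_ap_a\big(z_a(G)-z_a(b_a)\big)
=\sum_{b\ne G}\big(z_{\cA(b)}(\cP(b))-z_{\cA(b)}(b)\big)\le k\eps\sqrt W\,.
\]
Hence $\rho\le W\le k^2\eps^2$.
\end{proof}

\section{Discussion and future directions}

Theorems~\ref{thm:main} and~\ref{thm:lower} show that, up to logarithmic factors in $k$, the hardest
non-degenerate easy games have $m$ times the regret of a bandit with the same number of actions.
In the game used for the lower bound, every two actions can be compared directly. Allowing
comparisons only between neighbours therefore adds little to the worst case.

\paragraph{Logarithms and constants}
A gap of order $\log^{3/2}k$ remains. A factor $\sqrt{\log k}$ comes from the entropy in
Theorem~\ref{thm:ratio}, and a factor $\log k$ from the harmonic sum in the proof of
Theorem~\ref{thm:geo}, where one action may be counted at many stages. We do not know whether
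$O(m\sqrt{kn})$ holds in general. The constant $2400$ has not been optimised.

\paragraph{Few outcomes}
The game in Theorem~\ref{thm:lower} has of order $km$ outcomes. The theorem does not rule out better
bounds when $d$ is much smaller than this.

\paragraph{Degenerate games}
In a degenerate game, comparing two neighbours may require the signals of three or more actions.
Lemma~\ref{lem:est} then does not apply, and our results do not determine the optimal dependence on
$k$ for such games.

\begin{thebibliography}{99}
\small

\bibitem[Abe and Long(1999)]{AL99}
N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts.
In \emph{ICML}, 1999.

\bibitem[Antos et~al.(2013)]{ABPS13}
A.~Antos, G.~Bart\'ok, D.~P\'al and Cs.~Szepesv\'ari. Toward a classification of finite
partial-monitoring games. \emph{Theoretical Computer Science}, 473, 2013.

\bibitem[Auer et~al.(2002)]{ACFS02}
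P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire. The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem[Balagopalan et~al.(2026)]{BQJZ26}
K.~Balagopalan, H.~Qin, K.-S. Jun and C.~Zhang. Efficient contextual partial monitoring with general
function approximation. arXiv:2610.19804, 2026.

\bibitem[Bart\'ok(2013)]{Bar13}
G.~Bart\'ok. A near-optimal algorithm for finite partial-monitoring games against adversarial
opponents. In \emph{COLT}, 2013.

\bibitem[Bart\'ok et~al.(2014)]{BFPRS14}
G.~Bart\'ok, D.~P. Foster, D.~P\'al, A.~Rakhlin and Cs.~Szepesv\'ari. Partial monitoring:
classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research}, 39(4),
2014.

\bibitem[Cesa-Bianchi et~al.(2006)]{CLS06}
N.~Cesa-Bianchi, G.~Lugosi and G.~Stoltz. Regret minimization under partial monitoring.
\emph{Mathematics of Operations Research}, 31(3), 2006.

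\bibitem[Di~Gennaro et~al.(2025)]{DEC25}
F.~Di~Gennaro, K.~Eldowa and N.~Cesa-Bianchi. Instance-dependent regret bounds for nonstochastic
linear partial monitoring. arXiv:2510.19158, 2025.

\bibitem[Foster et~al.(2022)]{FRSS22}
D.~J. Foster, A.~Rakhlin, A.~Sekhari and K.~Sridharan. On the complexity of adversarial decision
making. In \emph{NeurIPS}, 2022. arXiv:2206.13063.

\bibitem[Foster and Rakhlin(2012)]{FR12}
D.~P. Foster and A.~Rakhlin. No internal regret via neighborhood watch. In \emph{AISTATS}, 2012.

\bibitem[Foster(1949)]{Fos49}
R.~M. Foster. The average impedance of an electrical network. In \emph{Reissner Anniversary Volume:
Contributions to Applied Mechanics}, 1949.

\bibitem[Kirschner et~al.(2023)]{KLK23}
J.~Kirschner, T.~Lattimore and A.~Krause. Linear partial monitoring for sequential decision-making:
algorithms, regret bounds and applications. arXiv:2302.03683, 2023.

\bibitem[Lattimore and Gy\"orgy(2021)]{LG21}
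T.~Lattimore and A.~Gy\"orgy. Mirror descent and the information ratio. In \emph{COLT}, 2021.
arXiv:2009.12228.

\bibitem[Lattimore and Szepesv\'ari(2019a)]{LS19a}
T.~Lattimore and Cs.~Szepesv\'ari. Cleaning up the neighborhood: a full classification for
adversarial partial monitoring. In \emph{ALT}, 2019. arXiv:1805.09247.

\bibitem[Lattimore and Szepesv\'ari(2019b)]{LS19b}
T.~Lattimore and Cs.~Szepesv\'ari. An information-theoretic approach to minimax regret in partial
monitoring. In \emph{COLT}, 2019. arXiv:1902.00470.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20}
T.~Lattimore and Cs.~Szepesv\'ari. Exploration by optimisation in partial monitoring.
In \emph{COLT}, 2020. arXiv:1907.05772.

\bibitem[Russo and Van~Roy(2014)]{RV14}
D.~Russo and B.~Van~Roy. Learning to optimize via information-directed sampling. In \emph{NIPS},
2014.

\bibitem[Russo and Van~Roy(2016)]{RV16}
D.~Russo and B.~Van~Roy. An information-theoretic analysis of Thompson sampling.
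\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Rustichini(1999)]{Rus99}
A.~Rustichini. Minimizing regret: the general case. \emph{Games and Economic Behavior}, 29, 1999.

\bibitem[Sion(1958)]{Sio58}
M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8(1), 1958.

\bibitem[Spielman and Srivastava(2011)]{SS11}
D.~A. Spielman and N.~Srivastava. Graph sparsification by effective resistances.
\emph{SIAM Journal on Computing}, 40(6), 2011.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The game is a bandit in which the same noise is added to the signal of every action, and the
analysis is the change of measure of \citet{ACFS02}. The outcomes are the pairs $(i,0)$ with
$i\in[m]$ and the pairs $(i,j)$ with $i\in[m-1]$ and $j\in[k]$. Let
\[
\cL(a,(i,j))=\mathbf 1\{a\ne j\}\,,\qquad\Phi(a,(i,j))=i+\mathbf 1\{a=j\}\in[m]\,.
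\]
Action $a$ is the only optimal action for the outcome $(1,a)$, and hence for all distributions close
to the point mass at that outcome. So the game is non-degenerate. It is locally observable because
$\cL(b,x)-\cL(c,x)=\Phi(c,x)-\Phi(b,x)$ for all $b$, $c$ and $x$.

Let $\xi=\frac14\sqrt{k/n}\le1/(4m)$, and put $\theta_i=\xi\min\{i,m-i\}/m$ for $0\le i\le m$.
Let $u_0$ be uniform on the outcomes $(i,0)$. For $a\in[k]$, obtain $u_a$ from $u_0$ by moving mass
$\theta_i\le1/m$ from $(i,0)$ to $(i,a)$ for each $i\in[m-1]$. Under $u_a$, the expected loss of
every other action exceeds that of $a$ by
\[
\sum_i\theta_i=\frac{\xi\lfloor m^2/4\rfloor}{m}\ge\frac{2\xi m}{9}\,.
\]
Under $u_0$ every signal is uniform on $[m]$. Under $u_a$ this remains true for all actions except
$a$, which produces $i$ with probability $1/m-\theta_i+\theta_{i-1}$. Since
$|\theta_i-\theta_{i-1}|\le\xi/m$ and relative entropy is bounded by the $\chi^2$-divergence, the
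relative entropy of the uniform law with respect to this law is at most $\xi^2/(1-\xi)\le2\xi^2$.

Fix a policy. Let $Q_j$ be the law of the actions and signals when the outcomes are drawn
independently from $u_j$, and let $T_a$ be the number of times $a$ is played. Choose $a$ with
$\E_{Q_0}[T_a]\le n/k$. By the chain rule, $\KL(Q_0\,\|\,Q_a)\le2\xi^2n/k=1/8$. By
\eqref{eq:pinsker}, $\E_{Q_a}[T_a]\le n/k+n/4\le3n/4$. The regret averaged over sequences drawn from
$u_a$ is therefore at least
\[
\frac n4\cdot\frac{2\xi m}{9}=\frac{m\sqrt{kn}}{72}\,,
\]
and some sequence has regret at least this large. \qed

\section{Proof of Corollary~\ref{cor:exo}}\label{app:exo}

The algorithm is that of \citet{LS20} and the argument is that of \citet{LG21}. We include them for
completeness. Let $\beta=32m^2\kappa^2$ and $\eta=2\sqrt{\log(k)/(n\beta)}$. For
$q,P\in\Delta^{k-1}$ with positive entries and $g:[k]\times\Sigma\to\R^k$, define
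\begin{align*}
\Lambda_q(P,g;a,x)={}&\sum_bP_b\cL(b,x)-\cL(a,x)+\sum_bg(b,\Phi(b,x))_a\\
&+\frac1\eta\sum_bP_b\left(\big\langle q,e^{-\eta g(b,\Phi(b,x))/P_b}\big\rangle-1\right),
\end{align*}
where the exponential acts on each coordinate. This is convex in $(P,g)$, since the perspective of a
convex function is convex. The algorithm starts with $q_1$ uniform. In round $t$ it finds
$(P_t,g_t)$ for which $\max_{a,x}\Lambda_{q_t}(P_t,g_t;a,x)$ is within $1/n$ of its infimum. It then
draws $A_t$ from $P_t$, sets $\hat y_t=g_t(A_t,\Phi(A_t,x_t))/P_{tA_t}$ and updates
$q_{t+1,a}\propto q_{ta}e^{-\eta\hat y_{ta}}$.

We first show that the infimum is at most $\eta\beta/4$ for every $q$. By the minimax theorem of
\citet{Sio58}, it equals $\sup_\mu\inf_{P,g}\E_\mu[\Lambda_q(P,g;A,Y)]$, where $\mu$ ranges over the
laws of $(A,Y)\in[k]\times[d]$. Fix $\mu$ and adopt the notation of Section~\ref{sec:main}. Let
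$\mu_{b\sigma}$ be the law of $A$ given $\Phi(b,Y)=\sigma$, chosen arbitrarily when this event has
probability zero. For $\alpha\in(0,1)$ take
\[
g(b,\sigma)_a=\frac{P_b}{\eta}\log\frac{q_a}{(1-\alpha)\mu_{b\sigma}(a)+\alpha q_a}\,.
\]
The last sum in $\Lambda_q$ then vanishes, and as $\alpha\to0$,
\[
\E_\mu[\Lambda_q(P,g;A,Y)]\to\sum_bP_b\left(\Delta_b-\frac{I_b+\KL(p\,\|\,q)}{\eta}\right).
\]
Now let $P$ tend to $P(\mu)$. By Lemma~\ref{lem:ratio}, the limit is at most
$\sup_{y\ge0}(\sqrt{\beta y}-y/\eta)=\eta\beta/4$.

Next fix $x\in[d]^n$ and $a\in[k]$. Since $\log y\le y-1$,
\[
\log\frac{q_{t+1,a}}{q_{ta}}\ge-\eta\hat y_{ta}-\left(\ip{q_t,e^{-\eta\hat y_t}}-1\right).
\]
Taking expectations and comparing with the definition of $\Lambda_{q_t}$,
\[
\E\big[\cL(A_t,x_t)-\cL(a,x_t)\big]
\le\frac{\eta\beta}{4}+\frac1n+\frac1\eta\E\left[\log\frac{q_{t+1,a}}{q_{ta}}\right].
\]
Summing over $t$ bounds the regret by $n\eta\beta/4+1+\log(k)/\eta=\sqrt{n\beta\log k}+1$. \qed

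\section{Structural lemmas}\label{app:structure}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Take any $\phi,\psi$ that satisfy \eqref{eq:local}. Form a bipartite graph whose left vertices are
the signals of $b$ and whose right vertices are the signals of $c$, with an edge between $\Phi(b,x)$
and $\Phi(c,x)$ for each outcome $x$. Label the left vertices by $\phi$ and the right vertices by
$\psi$. By \eqref{eq:local}, adjacent labels differ by at most $D_{bc}$. A connected component has
at most $2m$ vertices, so its labels lie in an interval of length $2mD_{bc}$. Subtracting from each
label the smallest label in its component preserves \eqref{eq:local} and gives the required range.
On signals that do not occur, set the functions to zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
We first check a standard fact, which is also proved by \citet{LS19b}: if
$u\in\Delta^{d-1}\setminus C_b$, then $\ip{\ell_c-\ell_b,u}<0$ for some $c\sim b$. Work in the
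affine hull of $\Delta^{d-1}$, where $C_b$ is a full-dimensional polytope. Some facet $F$ of $C_b$
has $u$ strictly on the outer side of its hyperplane. For $y\in F$, the segment $(y,u]$ lies in
$\Delta^{d-1}\setminus C_b$ and is thus covered by the other cells. These are closed, so they cover
$F$. Hence $F\cap C_c$ has dimension $d-2$ for some $c\ne b$. The affine function
$\ip{\ell_c-\ell_b,\cdot}$ vanishes on $C_b\cap C_c$, is nonnegative on $C_b$ and is not identically
zero. Its zero set is therefore the hyperplane of $F$. It follows that $c\sim b$ and that the
function is negative at $u$.

By this fact and scaling, every $u\in[0,\infty)^d$ with $\ip{\ell_c-\ell_b,u}\ge0$ for all $c\sim b$
also satisfies $\ip{\ell_a-\ell_b,u}\ge0$. By Farkas' lemma there are $\lambda_c\ge0$ and
$y\in[0,\infty)^d$ with
\[
\ell_a-\ell_b=\sum_{c\sim b}\lambda_c(\ell_c-\ell_b)+y\,.
\]
Taking the inner product with the nonnegative vector that defines a profile completes the proof.
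\end{proof}

The last lemma gives a tree of the kind used for Mario sampling by \citet{LS19b}.

\begin{lemma}\label{lem:tree}
Let $G$ minimise a profile $\omega$ in a non-degenerate game. Then the neighbourhood graph has a
spanning tree with root $G$ whose parent map satisfies $\omega(\cP(b))\le\omega(b)$ for all
$b\ne G$.
\end{lemma}

\begin{proof}
By non-degeneracy there is a profile $h$ whose only minimiser is $G$. Let $f=\omega+\alpha h$, where
$\alpha>0$ is so small that $\omega(b)<\omega(c)$ implies $f(b)<f(c)$. Then $G$ is the only
minimiser of $f$. By Lemma~\ref{lem:drift} with $a=G$, every $b\ne G$ has a neighbour $\cP(b)$ with
$f(\cP(b))<f(b)$. This strict decrease rules out cycles, and it implies
$\omega(\cP(b))\le\omega(b)$.
\end{proof}

\end{document}
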